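# The optimal bit cost of gradient descent with a deterministic quantizer

Claude

*Autonomous unpublished manuscript*

***Abstract*— Compressed gradient descent is known to converge at rate $O(1/k)$ on smooth convex functions if its iterates are assumed to stay near a minimizer. We show that, without this assumption, no deterministic quantizer with a fixed number of bits per coordinate keeps that rate in high dimension. We then optimize over all scale-invariant quantizers and all step sizes covered by the standard descent analysis. Reaching relative accuracy $1/M$ in dimension $n\ge M$ costs $\Theta(nM\log\log M)$ bits. The threshold for matching uncompressed gradient descent is $(\frac12+o(1))\log_2\ln M$ bits per coordinate. Finally, the dynamic gradient quantizer can need $2^{n^{\Omega(1)}}$ iterations on problems that gradient descent solves in $n$ iterations. Error feedback can therefore give a superpolynomial speedup even with one node and exact gradients.**

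## I. INTRODUCTION

When gradients cross a slow link, the cost of an optimization method is the number of bits it sends. A coarse quantizer shortens each message but increases the number of iterations. Khirirat, Johansson and Alistarh [1] set out to quantify the combined effect. For a broad family of quantizers, they proved that gradient descent keeps its $O(1/k)$ rate on smooth convex functions, up to a factor depending on the quantizer. This suggests that a constant number of bits per coordinate is enough.

Their convex guarantee assumes a bound on the distance from *every* iterate to a minimizer. For exact gradient descent this distance never increases, so the initial distance serves as the bound. Under compression, the distance depends on the quantizer being evaluated.

We remove the assumption and determine the best communication complexity that any choice of quantizer can give. The main result is a lower bound: every finite codebook can be made to push the iterates away from the minimizer while the loss decreases. This changes the exponent of the convergence rate. The optimal number of bits per coordinate therefore grows with the accuracy, at a doubly logarithmic rate. We also show that the dynamic quantizer of [1], [2], which performed best in the experiments of [1], has no polynomial iteration bound.

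Earlier work treats finite sets of search directions [4], contraction factors for strongly convex losses [5], and the distortion of a single compressed vector [6]. The standard counterexamples for biased compression use several nodes [7], or nonsmooth or stochastic losses [8]. For relatively inexact gradients, [9] bounds the gradient norm and [10] obtains convex rates by regularization. Reduced exponents are known for matching pursuit with specially constructed dictionaries [11]. In our lower bound the quantizer is given and arbitrary, and only the loss is chosen.

Our upper bound uses a potential of the kind found in [12], [13]. The lower bound averages entropy over scales, an idea familiar from fractal geometry [14].

### A. Notation

The Euclidean norm is $\|\cdot\|$. A standard Gaussian vector has law $\mathcal N(0,I_n)$. The letters $c,C$ denote positive absolute constants that may change between statements. A subscript marks dependence on a parameter.

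## II. PROBLEM FORMULATION

We minimize a loss $f:\mathbb R^n\to\mathbb R$ from the following class.

*Assumption 1:* The loss is convex, has an $L$-Lipschitz gradient, and attains its minimum $f^\star$ at a point $x^\star$.

As in [1], the method is
$$x_{k+1}=x_k-\gamma_kQ(\nabla f(x_k)).\tag{1}$$
The general lower bounds hold for every schedule with $0<\gamma_k\le1/L$ and $\sum_k\gamma_k=\infty$. The upper bounds use $\gamma_k=1/L$.

Let $N(Q,M)$ be the least $k$ such that
$$f(x_k)-f^\star\le L\|x_0-x^\star\|^2/M$$
for all $x_0$ and all $f,x^\star$ satisfying Assumption 1. Without compression and with step $1/L$, this number is $\lceil(M-2)/4\rceil$ [15].

We use the interpolation theorem of [16]. Finitely many triples $(x_i,g_i,f_i)$ are the points, gradients and values of a convex function with $L$-Lipschitz gradient if and only if
$$f_i\ge f_j+\langle g_j,x_i-x_j\rangle+\|g_i-g_j\|^2/(2L)\quad\text{for all }i,j.\tag{2}$$

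## III. GRADIENT COMPRESSION

We absorb the quantizer-dependent part of the step size into $Q$.

*Definition 1:* A measurable map $Q:\mathbb R^n\to\mathbb R^n$ is a *safe quantizer* if $Q(tg)=tQ(g)$ for $t\ge0$ and, for some $\alpha>0$,
$$\max\{\alpha\|g\|^2,\|Q(g)\|^2\}\le\langle Q(g),g\rangle\quad\text{for all }g.$$
We take $\alpha$ to be the largest such constant. The quantizer *uses $B=bn$ bits* if its set $D$ of directions $d(g)=Q(g)/\|Q(g)\|$, $g\ne0$, has at most $2^B$ elements.

The inequality is one of those studied in [7], and it makes $f(x_k)$ nonincreasing. A scale-invariant bounded relative error quantizer of [1], with constants $\alpha_0,\beta_0$, becomes safe when multiplied by its prescribed step factor $\alpha_0/\beta_0$. We do not charge for the scalar $\|Q(g)\|$.

Definition 1 gives
$$\langle d(g),g\rangle\ge\sqrt\alpha\,\|g\|,\qquad \alpha\|g\|\le\|Q(g)\|\le\langle d(g),g\rangle.\tag{3}$$
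Throughout, we write
$$\rho=\sqrt{\alpha n},\qquad\Lambda=\max\{1,b/\alpha\},$$
so that $B\le\Lambda\rho^2$.

### A. Two examples

*Definition 2:* Let $b\ge3$ and $\theta=3\cdot2^{-b}$. Fix a $\theta$-net of the unit sphere with at most $(3/\theta)^n=2^{bn}$ points. The *net quantizer* is $Q_b(g)=\langle g,d\rangle d$, where $d$ is a net point nearest to $g/\|g\|$.

It is safe with $\alpha\ge1-\theta^2$, and $\|Q_b(g)-g\|\le\theta\|g\|$.

*Definition 3 ([1], [2]):* Sort the entries of $g$ by decreasing magnitude, with any fixed rule for ties. Let $I(g)$ be the shortest initial segment with $\sum_{i\in I(g)}|g_i|\ge\|g\|$. The *dynamic quantizer* $Q_{\rm dyn}(g)$ equals $\|g\|\operatorname{sgn}(g_i)$ on $I(g)$ and zero elsewhere.

Since $|I(g)|=O(\sqrt n)$ [2], the map $Q_{\rm dyn}(g)/|I(g)|$ is safe with $\alpha=\Omega(n^{-1/2})$.

### B. Perturbations that a quantizer cannot detect

At some scale, a gradient can be shifted along a random vector without the transmitted direction revealing anything about that vector. The next definition makes this precise. It involves a small absolute constant $\eta$, fixed in Appendix II.

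*Definition 4:* A *$\delta$-tilt of weight $\pi$* is a random triple $(U,W,h)$ with the following properties.

(a) $U$ and $W$ are standard Gaussian, and $h\sim\mathcal N(0,s^2I_n)$ with $0<s^2\le2$.

(b) $W$ is independent of $(U,d(h))$.

(c) For some number $\vartheta\in[\sqrt\delta,3]$, with probability at least $\pi$, the residual $\xi=h-U-\delta W$ satisfies
$$\Big\|d(h)-\frac U{\sqrt n}\Big\|\le\vartheta,\qquad\vartheta\|\xi\|\le\eta\delta\rho,\qquad\frac{|\langle\xi,U\rangle|+|\langle\xi,W\rangle|}{\sqrt n}\le\eta\delta\rho.\tag{4}$$

*Lemma 1:* Fix an absolute constant $c_1>0$, and let $Q$ be a safe quantizer using $bn$ bits.

(a) If $n\ge8$, then $Q$ has a $\delta$-tilt of weight $1/4$ with $e^{-C\Lambda}\le\delta\le c_1/\Lambda$.

(b) For every $\zeta>0$ there is $c_\zeta>0$ with the following property. If $\alpha\ge1-c_\zeta$ and $n\ge1/c_\zeta$, then $Q$ has a $\delta$-tilt of weight $c_\zeta$ with $c_\zeta2^{-(1+\zeta)b}\le\delta\le c_1/\Lambda$.

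The proof is in Appendix I. It assumes nothing about the shape of the quantization cells.

## IV. CONVERGENCE ANALYSIS

All results in this section are proved in Appendix II. We first record the slowdown caused by short steps alone.

*Lemma 2:* For every safe quantizer and $M\ge4$, we have $N(Q,M)\ge(M-2)/(4\alpha)$.

If the iterates stayed within the initial distance, the analysis of [1] would match this bound up to a constant. Our main theorem shows that they do not.

*Theorem 1 (All quantizers):* There is an absolute constant $C$ such that the following holds for every safe quantizer using finitely many bits and every $G\ge1$. If
$$\ln M\ge e^{C\Lambda}\ln(2G)\qquad\text{and}\qquad\alpha n\ge(e^\Lambda G)^C,$$
then $N(Q,M)\ge GM/\alpha$.

In particular, for fixed $b$ and $\alpha$, all large $M$ and all $n\ge M$,
$$N(Q,M)\ge\tfrac12M^{1+\exp(-C\Lambda)}.$$
For accurate quantizers we can identify the dependence on $b$.

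*Theorem 2 (Accurate quantizers):* For every $\zeta>0$ there is $C_\zeta$ with the following property. Let $Q$ be safe, use $bn$ bits, and have $\alpha\ge1-1/C_\zeta$. If $G\ge1$,
$$\ln M\ge C_\zeta4^{(1+\zeta)b}\ln(2G)\qquad\text{and}\qquad n\ge(2^{b+1}G)^{C_\zeta},$$
then $N(Q,M)\ge GM$.

An elementary upper bound shows that the base $4$ is correct.

*Theorem 3:* For $M\ge4$, the net quantizer satisfies $N(Q_b,M)\le\lceil M^{1+36\cdot4^{-b}}\rceil$. If $M\to\infty$ and $4^{-b}\ln M\to0$, then $N(Q_b,M)=(1+o(1))M/4$, uniformly in $n$.

These bounds determine the optimal communication complexity of (1).

*Corollary 1 (Total bits):* For all large $M$ and all $n\ge M$,
$$\inf_Q\;B\cdot N(Q,M)=\Theta(nM\log\log M),$$
where the infimum is over all safe quantizers and all admissible schedules.

*Corollary 2 (Threshold):* Let $M\to\infty$ with $n\ge M$.

(a) If $b-\frac12\log_2\ln M\to\infty$, some safe quantizer needs only $(1+o(1))M/4$ iterations, as uncompressed gradient descent does.

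(b) If $b\le(\frac12-\zeta)\log_2\ln M$ for a fixed $\zeta\in(0,\frac12)$, every safe quantizer eventually needs at least $(1+c_\zeta)M/4$ iterations.

### A. Superpolynomial complexity of the dynamic quantizer

A particular quantizer can be far slower than these general lower bounds require.

*Theorem 4:* Run (1) with $Q_{\rm dyn}$ and either step size of [1], namely $1/(\sqrt nL)$ or $1/(|I(\nabla f(x_k))|L)$. For all large $n$,
$$N(Q_{\rm dyn},n)\ge2^{\lfloor n^{1/23}\rfloor}.$$

Every safe quantizer satisfies $\|Q(g)-g\|^2\le(1-\alpha)\|g\|^2$. Under this condition, error feedback with an averaged output reaches accuracy $L\|x_0-x^\star\|^2/M$ in $O(M/\alpha)$ iterations [3]. Table I compares the two schemes.

| Setting | Iteration (1) | Error feedback [3] |
|---|---|---|
| Iterations, fixed $b$ and $\alpha$ | $\ge\frac12M^{1+\exp(-C\Lambda)}$ | $O(M)$ |
| Total bits, best quantizer | $\Theta(nM\log\log M)$ | $O(nM)$ |
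| Iterations, dynamic quantizer, $M=n$ | $\ge2^{\lfloor n^{1/23}\rfloor}$ | $O(n^{3/2})$ |

TABLE I. Worst-case complexity for large $M$ and $n\ge M$.

## V. CONCLUSIONS

Deterministic quantization changes the convergence exponent of gradient descent on smooth convex functions. The best quantizer offsets this with a doubly logarithmic number of bits per coordinate, while the dynamic quantizer loses polynomial complexity altogether.

These are worst-case statements about iteration (1), and the constants are not optimized. They do not cover randomized or time-varying codebooks, momentum, or error feedback. It remains open whether Theorem 2 holds for every fixed $\alpha>0$.

## APPENDIX I
## CONSTRUCTION OF TILTS

We use two transport inequalities. Let $Z$ have a density and a finite second moment. Couple it to a standard Gaussian $Z'$ so as to minimize $\mathbb E\|Z-Z'\|^2$. Then
$$\mathbb E\|Z-Z'\|^2\le2\,\mathrm{KL}(Z\,\|\,Z'),\qquad\mathbb E\langle Z,Z'\rangle\ge n\,e^{(\mathrm{Ent}(Z)-\mathrm{Ent}(Z'))/n}.\tag{5}$$
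Here KL is the relative entropy of the laws and Ent is differential entropy. The first inequality is Talagrand's [17], and the second is its dimensional refinement; see [18].

### Proof of Lemma 1

Fix $w\in(0,1/2]$ and independent standard Gaussians $Z_0,Z_1,\dots$. Put
$$T_k=\sqrt{1-w^2}\sum_{l\ge0}w^lZ_{k+l},\qquad d=d(T_0).$$
Each $T_k$ is standard Gaussian. Let $I_i$ be the mutual information between $Z_i$ and $d$, given $Z_0,\dots,Z_{i-1}$. The chain rule gives $\sum_iI_i\le B\ln2$.

Let $\mathcal F_i$ be generated by $d,Z_0,\dots,Z_{i-1}$. Conditionally on $\mathcal F_i$, couple $Z_i$ optimally to a standard Gaussian $Z_i'$, using fresh randomness. By (5) and Jensen's inequality,
$$\mathbb E\|Z_i-Z_i'\|^2\le2I_i,\qquad\mathbb E\langle Z_i,Z_i'\rangle\ge ne^{-I_i/n}.\tag{6}$$
The vector $Z_i'$ is independent of $(\mathcal F_i,Z_0',\dots,Z'_{i-1})$. Hence $Z_k',Z_{k+1}',\dots$ are independent standard Gaussians, jointly independent of $\mathcal F_k$.

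For $k\ge1$, define
$$U=\frac{T_0-w^kT_k}{\sqrt{1-w^{2k}}},\qquad\sigma=\frac{w^k}{\sqrt{1-w^{2k}}},\qquad h=U+\sigma T_k.$$
Then $U$ is a standard Gaussian determined by $Z_0,\dots,Z_{k-1}$. Also $h$ is a positive multiple of $T_0$, so $d(h)=d$. Parts (a) and (b) of Definition 4 thus hold for any standard Gaussian $W$ built from $(Z_i')_{i\ge k}$.

*Part (a).* Take $w=1/2$, $\delta=\sigma$ and $W=W^{(k)}=\sqrt{1-w^2}\sum_lw^lZ'_{k+l}$. By Cauchy–Schwarz and (6),
$$\sum_{k\ge1}\mathbb E\|T_k-W^{(k)}\|^2\le3\sum_{k\ge1}\sum_{l\ge0}2^{-l}I_{k+l}\le5B.$$
Let $K=\lceil C_1\Lambda\rceil$, and choose $k\in[K,2K)$ whose term is at most $5B/K$. Since $\xi=\delta(T_k-W)$, with probability at least $1/2$ we have
$$\|\xi\|\le\delta\sqrt{10B/K}\le\delta\rho\sqrt{10/C_1}.$$
Moreover, $\|U\|,\|W\|\le2\sqrt n$ except with probability at most $2/n$. For large $C_1$, this gives (4) with $\vartheta=3$. Finally, $4^{-K}\le\delta\le2^{1-K}$, which gives the required range.

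*Part (b).* Choose $w<1/4$ with $\ln(1/w)/\ln(1/(4w))\le1+\zeta/2$. Let $K=\lceil b/\log_2(1/(4w))\rceil$. Let $k_0$ be least with $w^{k_0}\le c'/\Lambda$, where $c'$ is small in terms of $w$.

Some $k\in[k_0,k_0+K)$ has $I_k\le n\ln(1/(4w))$. Take $W=Z_k'$ and put $X=\langle T_k,W\rangle/n$. Since $T_k=\sqrt{1-w^2}Z_k+wT_{k+1}$, inequality (6) gives
$$\mathbb EX\ge4w\sqrt{1-w^2}-w\ge2w.$$
As $\mathbb EX^2\le3$, Cauchy–Schwarz yields $\Pr(X\ge w)\ge w^2/3$.

As $n\to\infty$, the squared norms of $U,W,T_k$, divided by $n$, tend to $1$ in probability. Likewise $\langle U,W\rangle/n$ and $\langle U,T_k\rangle/n$ tend to $0$. These limits are uniform in $Q$. By subdividing $[w,2]$, we find a number $\kappa\in[w,2]$ and an event, of probability bounded below in terms of $w$, on which these approximations hold and $|X-\kappa|\le\eta w/8$.

Set $\delta=\sigma\kappa$, so that $\xi=\sigma(T_k-\kappa W)$. On this event,
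$$\|\xi\|\le4\delta\sqrt n/w,\qquad|\langle\xi,U\rangle|+|\langle\xi,W\rangle|\le\eta\delta n/2.$$
By (3), we also have $\|d-U/\sqrt n\|\le\sqrt{2-2\sqrt\alpha}+O(\sigma)+o(1)$. Thus (4) holds with $\vartheta=\eta w/8$ when $\alpha$ is close to $1$, $c'$ is small and $n$ is large.

Small $c'$ also gives $\sqrt\delta\le\vartheta$ and $\delta\le c_1/\Lambda$. Since $\Lambda\le2(b+1)$, we get $\delta\ge w^{k_0+K}\ge c_\zeta2^{-(1+\zeta)b}$. ∎

## APPENDIX II
## PROOFS OF MAIN RESULTS

By scaling, we take $L=1$ until the proof of Theorem 4.

### Lemma 3

This lemma describes an expanding path in an auxiliary space. The vectors $p_j$ play the role of gradients, and the vectors $u_j$ that of transmitted directions.

*Lemma 3:* For every sufficiently small $\delta>0$ there are numbers $\Delta=\Theta(\delta)$ and $r>1$ with $\ln r=\Theta(\delta^2)$, unit vectors $u_j,e_j$ ($j\ge0$) in a Hilbert space, and a vector $y_0$ of norm $O(1)$, with the following properties. Put $p_j=u_j+\delta e_j$ and $y_{j+1}=y_j-\Delta r^ju_j$.

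(a) We have $u_j\perp e_j$ and $\|u_{j+1}-u_j\|=O(\delta)$. If $|i-j|\Delta\ge1$, then $\{u_i,e_i\}\perp\{u_j,e_j\}$.

(b) $\langle p_j,y_{j+1}\rangle\ge c\delta r^j$.

(c) $\langle p_j,y_i-y_{j+1}\rangle\le-c\delta r^j\min\{(i-j-1)\Delta,1\}$ for $i>j$.

*Proof:* Let $\varphi(x)$ be proportional to $\exp(-1/(1-4x^2))$ on $(-\frac12,\frac12)$ and zero elsewhere, with unit norm in $L^2(\mathbb R)$. Let $X(t)=\varphi(\cdot-t)$, and write $\langle X(s),X(t)\rangle=\chi(t-s)$. The function $\chi$ is smooth, even and log-concave, with $\chi(0)=1$ and support $[-1,1]$. In particular, it is nonincreasing on $[0,\infty)$.

For small $a>0$, define a curve in $L^2\oplus L^2$ by
$$y(t)=\Big(e^{at}X(t),\ \sqrt a\int_0^te^{au}X(u)\,du\Big).$$
Then $y'(t)=e^{at}v(t)$, where $v=(X'+aX,\sqrt aX)$ has constant norm $V=\Theta(1)$. Choose $a$ with $4a/V=\delta$.

Let $e(s)$ be the normalized component of $(X(s),0)$ orthogonal to $v(s)$. It equals $(X(s),0)+O(a)$, so
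$$p(s):=-v(s)+4a\,e(s)=\big(-X'(s)+3aX(s),\,-\sqrt aX(s)\big)+O(a^2).$$
All these vectors, including the remainder, are supported in $[s-\frac12,s+\frac12]$. They are therefore orthogonal to $y'(u)$ when $|u-s|\ge1$. It follows that
$$\langle p(s),y(s)\rangle\ge(3a-a-O(a^2))e^{as}\ge ae^{as}.$$
For $t>s$ and $\tau=\min\{t-s,1\}$,
$$\begin{aligned}\langle p(s),y(t)-y(s)\rangle={}&e^{at}\chi'(t-s)+3a\big(e^{at}\chi(t-s)-e^{as}\big)\\&-a\int_s^te^{au}\chi(u-s)\,du+O(a^2e^{as}\tau).\end{aligned}$$
The first term is nonpositive, the second is at most $O(a^2e^{as}\tau)$, and the third is at most $-ae^{as}\tau\int_0^1\chi$. The sum is at most $-cae^{as}\tau$.

Set $u_j=-v(j\Delta)/V$, $e_j=e(j\Delta)$, $y_0=y(0)/V$ and $r=e^{a\Delta}$. Then $p_j=p(j\Delta)/V$. The function $u\mapsto\langle p(s),y'(u)\rangle$ is $O(e^{as})$-Lipschitz and vanishes for $|u-s|\ge1$. Replacing its integrals by Riemann sums changes the two estimates by $O(\Delta e^{as})$ and $O(\Delta e^{as}\tau)$, respectively.

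Take $\Delta$ to be a small constant multiple of $\delta$. The estimates with $s=j\Delta$ and $t=(i-1)\Delta$ give (b) and (c). Part (a) holds by construction. ∎

### Lemma 4

This lemma turns a tilt into a slow instance.

*Lemma 4:* There are absolute constants $\eta,c_1,C$ with the following property. Suppose that $Q$ has a $\delta$-tilt of weight $\pi$ with $\delta\le c_1/\Lambda$. If $G\ge1$,
$$\alpha n\ge\big(G/(\pi\delta)\big)^C\qquad\text{and}\qquad\ln M\ge C\delta^{-2}\ln(1/\delta)\ln(G/\delta),$$
then $N(Q,M)\ge GM/\alpha$.

*Proof:* Apply Lemma 3, and let $m$ be least with $r^{2m}\ge G\delta^{-6}$. Then $m=O(\delta^{-2}\ln(G/\delta))$. The assumption on $\alpha n=\rho^2$ ensures that
$$m^2/(\pi\rho)\le\delta^4,\qquad mr^m/\sqrt\rho\le\delta^4.\tag{7}$$

*Step 1: increasing the success probability.* Condition the tilt on the event (4), and write $d=d(h)$. After conditioning,
$$\mathbb E\langle h,v\rangle^2\le2\|v\|^2/\pi\quad\text{for every fixed }v.\tag{8}$$
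The new law has relative entropy at most $\ln(1/\pi)$ with respect to the old one. By the chain rule, the same bound holds for the relative entropy of $U$ with respect to a standard Gaussian. It also holds, on average, for that of $W$ given $(U,d)$.

Use (5) to replace $U$ by a standard Gaussian, through a coupling that depends only on $U$. With independent randomness, replace $W$ by a vector that is standard Gaussian conditionally on the old pair $(U,d)$. Each replacement has mean squared displacement at most $2\ln(1/\pi)$. We keep $h$ and reuse the names $U,W,\xi$.

Now $U$ and $W$ are standard Gaussian, $W$ is independent of $(U,d)$, and (8) still holds. Except with probability $O(1/(\pi\rho))$, both displacements are at most $\sqrt\rho$ and both norms are at most $2\sqrt n$. In that case, by (7), the inequalities (4) hold with their right sides doubled.

*Step 2: embedding the path.* Let $\Gamma$ be a matrix with independent $\mathcal N(0,1)$ entries, mapping the span of $y_0,u_j,e_j$ ($j\le m$) to $\mathbb R^n$. Put $U_j=\Gamma u_j$ and $W_j=\Gamma e_j$. Given $\Gamma$, draw the vectors $h_j$ independently from the law of $h$ conditional on $(U,W)=(U_j,W_j)$. Define
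$$d_j=d(h_j),\qquad\xi_j=h_j-\Gamma p_j,\qquad\lambda_j=\langle U_j,d_j\rangle,\qquad\bar x_0=(\rho/n)\Gamma y_0.$$

Because $W$ is independent of $(U,d)$, the law of $d_i$ given $\Gamma$ depends only on $U_i$. Thus $d_i$ is independent of $\Gamma v$ whenever $v\perp u_i$. Similarly, $\xi_j$ is independent of $\Gamma P_j$, where $P_j$ projects onto the orthogonal complement of $\{u_j,e_j\}$. Finally, $h_j$ and $d_i$ are independent when $|i-j|\Delta\ge1$.

Together with (8), these facts show that each of the following variables has second moment $O(1/\pi)$:

- $\langle\Gamma p_j,d_i\rangle-\lambda_i\langle p_j,u_i\rangle$;
- $\langle\Gamma p_j,\bar x_0\rangle-\rho\langle p_j,y_0\rangle$;
- $\langle\xi_j,\Gamma P_jv\rangle/\sqrt n$, for $v\in\{u_i,y_0\}$;
- $\langle h_j,d_i\rangle$, for $|i-j|\Delta\ge1$.

For a unit vector $v$, the variable $\max_{d\in D}|\langle\Gamma v,d\rangle|$ has mean at most $2\sqrt B$ and variance at most $1$. By Chebyshev's inequality and (7), we can therefore fix an outcome with three properties:

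- all the listed variables have magnitude at most $\sqrt\rho$;
- the doubled inequalities (4) hold for every $j$;
- for each $v$ among $y_0,u_j,e_j,u_{j+1}-u_j$,
$$0.9\sqrt n\|v\|\le\|\Gamma v\|\le1.1\sqrt n\|v\|,\qquad\max_{d\in D}|\langle\Gamma v,d\rangle|\le3\sqrt\Lambda\rho\|v\|.$$

Note that $\|\xi_j\|\le2\eta\sqrt\delta\rho$. If $c_1$ is small, every $h$ on the segment $[h_j,h_{j+1}]$ satisfies
$$\|h-U_j\|\le\sqrt n/10,\qquad\max_{d\in D}|\langle h-U_j,d\rangle|\le\rho/10.$$
The same holds for $h=h_m$ and $j=m$. By (3), $\langle h,d(h)\rangle\ge0.8\rho$. Hence $U_j$, $h_j$ and $h_{j+1}$ all have inner product at least $\rho/2$ with $d(h)$. In particular, $\rho/2\le\lambda_j\le3\sqrt\Lambda\rho$.

Write $d_i=U_i/\sqrt n+(d_i-U_i/\sqrt n)$ and
$$U_i=\langle u_i,u_j\rangle U_j+\langle u_i,e_j\rangle W_j+\Gamma P_ju_i.$$
The doubled inequalities (4) then give $|\langle\xi_j,d_i\rangle|\le6\eta\delta\rho+\sqrt\rho$. Decomposing $\Gamma y_0$ in the same way gives $\langle\xi_j,\bar x_0\rangle=O(\eta\delta\rho)$.

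Now divide every $h_j$ by $\rho$, keeping its name, and define
$$\ell_i=\Delta r^i\rho/\lambda_i,\qquad\bar x_{i+1}=\bar x_i-\ell_id_i.$$
The preceding estimates give $\langle h_j,\bar x_0\rangle=\langle p_j,y_0\rangle+O(\eta\delta)$ and
$$\langle h_j,\bar x_{i+1}-\bar x_i\rangle=\langle p_j,y_{i+1}-y_i\rangle+O(\eta\delta\Delta r^j)\,\mathbf 1_{\{|i-j|\Delta<1\}}+O(r^m/\sqrt\rho).$$
Sum these identities over $i$. For a sufficiently small absolute constant $\eta$, the errors containing $\eta$ use at most half of the margins in Lemma 3. The remaining errors total $O(\delta^4)$ by (7). We have obtained the following properties.

(P1) $\|h_j\|\le2/\sqrt\alpha$, $\ \|\bar x_0\|^2\le C_0\alpha$ for an absolute constant $C_0$, and $\ell_j\ge\delta^2r^j$.

(P2) $|\langle h_j,d\rangle|\le1/\delta$ for $d\in D$, and $|\langle h_j,\bar x_i\rangle|=O(r^j)$ for $i\le m+1$.

(P3) Every $h\in[h_j,h_{j+1}]$ is nonzero, and $\langle h_j,d(h)\rangle,\langle h_{j+1},d(h)\rangle\ge1/2$.

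(P4) $\langle h_j,\bar x_{j+1}\rangle\ge\delta^3r^j$, and $\langle h_j,\bar x_i-\bar x_{j+1}\rangle\le-\delta^3r^j$ for $j+2\le i\le m+1$.

*Step 3: prescribing the gradients.* Let $0<\nu\le\delta^6/m$, and put
$$\mu_j=\nu\alpha\delta^{4j},\qquad g_j=\mu_jh_j,\qquad a_j=h_j-\delta^4h_{j+1}\ \ (j<m),\qquad a_m=h_m.$$
Then $g_j=\sum_{i\ge j}\mu_ia_i$. By (P2), the inner product bounds in (P3) and (P4) also hold with $a_j,a_{j+1}$ in the first argument, with half the margins.

Start (1) at $x_0=\bar x_0$ and supply gradients in phases $j=0,\dots,m$. For an iterate $x$ with supplied gradient $g$, call $z=x-g$ its *shifted point*. Each phase has two parts.

*Hold.* Supply $g_j$ up to and including the first iterate that has moved a distance of at least $\ell_j$ in this phase. Let $\bar z_j$ be the shifted point of that iterate. If $j=m$, stop.

*Turn.* Starting from that iterate with $t=1$, supply $g=g_{j+1}+t\mu_ja_j$. After the step $s=\gamma_kQ(g)$, update
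$$t\leftarrow\max\Big\{0,\ t-\frac{\langle a_j,s\rangle}{\mu_j\|a_j\|^2}\Big\}.$$
The first iterate with $t=0$ begins the next phase. This update keeps $\langle a_j,z\rangle$ constant, except that the last step may decrease it.

By (3) and (P2), steps in phase $j$ have length at most $\mu_j/\delta$. By (P1) and (P3), a turning step reduces $t$ by at least $\|s\|/(36\nu)$ before truncation. Each turn therefore has total length $O(\nu/\delta)$. All holds and turns terminate, by (3) and $\sum_k\gamma_k=\infty$.

Measure deviations in the seminorm $\max_j|\langle h_j,\cdot\rangle|$. Supplied gradients have size at most $4\nu$. The turns and the overshoots of the holds contribute $O(m\nu/\delta^2)=O(\delta^4)$ in total. Thus every shifted point in phase $j$ is within $O(\delta^4)$ of the segment $[\bar x_j,\bar x_{j+1}]$. The point $\bar z_j$ and the shifted points of the turn are within $O(\delta^4)$ of $\bar x_{j+1}$.

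*Step 4: constructing the loss.* Define
$$\psi_i(z)=\langle a_i,z-\bar z_i\rangle,\qquad F_j=\sum_{i=j}^m\mu_i\psi_i,\qquad F=\max_{0\le j\le m+1}F_j,$$
where $F_{m+1}=0$. Let $f(x)=\min_z\{F(z)+\frac12\|x-z\|^2\}$. This Moreau envelope is convex and has a $1$-Lipschitz gradient. If $g\in\partial F(x-g)$, then $\nabla f(x)=g$ and $f(x)\ge F(x-g)$.

Let $z$ be a shifted point in phase $j$. We check which affine functions $F_i$ attain the maximum there.

1. We have $\psi_j(z)\ge0$ in the hold, and $\psi_j(z)=0$ in the turn.
2. For $i\le j-2$, (P4) gives $\psi_i(z)\le0$. For $i=j-1$, this inequality is true at the start of the hold and persists during the hold by (P3). During the turn it follows from (P4).
3. If $j<m$, then (P3) gives $\psi_{j+1}(z)\ge\ell_{j+1}/4-O(\delta^4)\ge\delta^2r^{j+1}/8$. By (P2), $|\psi_l(z)|=O(r^l)$. Since $\mu_{l+1}=\delta^4\mu_l$, every sum $\sum_{l=j+1}^{i}\mu_l\psi_l(z)$ with $j<i\le m$ is positive.

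Because $F_i-F_{i+1}=\mu_i\psi_i$, the function $F_j$ is maximal at $z$. In the turn, so is $F_{j+1}$. Each supplied gradient therefore lies in $\partial F(z)$, and the constructed sequence is the actual run of (1) on $f$.

By (P4), $\psi_i(0)\le0$ for all $i$. Hence $x^\star=0$ is a minimizer and $f^\star=0$.

Choose $\nu$ so that $\mu_m\ell_m/8=C_0\alpha/M$. The assumption on $\ln M$ guarantees $\nu\le\delta^6/m$. While the last hold has covered a distance of at most $\ell_m/2$,
$$f(x)\ge F_m(z)\ge\mu_m\ell_m/4>\|x_0\|^2/M.$$
Its steps have length at most $\mu_m/\delta$, and the loss is nonincreasing. Consequently
$$N(Q,M)\ge\frac{\delta\ell_m}{2\mu_m}=\frac{\delta\ell_m^2M}{16C_0\alpha}\ge\frac{\delta^6r^{2m}M}{\alpha}\ge\frac{GM}\alpha.\qquad∎$$

### Proof of Theorems 1 and 2

For Theorem 1, apply Lemma 4 to the tilt of Lemma 1(a), for which $1/\delta\le e^{C\Lambda}$.

For Theorem 2, use the tilt of Lemma 1(b) with $\zeta/2$ in place of $\zeta$. Then
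$$\delta^{-2}\ln(1/\delta)\ln(G/\delta)\le C_\zeta4^{(1+\zeta)b}\ln(2G),$$
so Lemma 4 applies once $C_\zeta$ is large enough. ∎

### Proof of Lemma 2

We use the Huber example of [15]. Take a unit vector $u$ with $\alpha'=\langle Q(u),u\rangle$ arbitrarily close to $\alpha$, and put $\tau=2/M$. With $t=\langle u,x\rangle$, let $f(x)=t^2/2$ for $|t|\le\tau$, and $f(x)=\tau|t|-\tau^2/2$ otherwise.

Start at $x_0=u$. While $t\ge\tau$, each step reduces $t$ by at most $\alpha'\tau$. The loss exceeds $1/M$ while $t>\frac12+\frac1M$. Hence at least $(M-2)/(4\alpha')$ steps are needed. ∎

### Proof of Theorem 3

Write $g_k=\nabla f(x_k)$, $V_k=f(x_k)-f^\star$, $R_k=\|x_k-x^\star\|$ and $\varepsilon=R_0^2/M$. Suppose that $V_T>\varepsilon$. Applying (2) to the pairs $(x_k,x_{k+1})$ and $(x^\star,x_k)$ gives
$$V_k-V_{k+1}\ge\tfrac{1-\theta}2\big(\|g_k\|^2+\|g_{k+1}\|^2\big),\qquad R_{k+1}^2\le R_k^2-2V_k+2\theta\|g_k\|R_k.\tag{9}$$

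Fix $\kappa\in(0,1]$ and put $q=4\theta^2/\kappa$. We have $2\theta\|g_k\|R_k\le\kappa V_k+\theta^2\|g_k\|^2R_k^2/(\kappa V_k)$ and $\|g_k\|^2\le4(V_k-V_{k+1})$. Using $1+qu\le(1-u)^{-q}$, we obtain
$$R_{k+1}^2\le R_k^2(V_k/V_{k+1})^q-(2-\kappa)V_k.$$
So $P_k=R_k^2(V_k/\varepsilon)^q$ satisfies $P_{k+1}\le P_k-(2-\kappa)V_k$ for $k<T$, and $P_0\le\varepsilon M^{1+q}$. Taking $\kappa=1$ gives $T<M^{1+4\theta^2}$, which is the first claim.

For the second claim, let $\phi(v)=(v-\varepsilon)/v^2$ on $[\varepsilon,2\varepsilon]$, and $\phi(v)=1/(4\varepsilon)$ for larger $v$. This function is concave and nondecreasing, and $v^2\phi'(v)+2v\phi(v)\ge1$.

Since $V_k^2\le\|g_k\|^2P_k$, (9) gives $P_k(V_k-V_{k+1})\ge(1-\theta)V_{k+1}^2$. The potential $P_k\phi(V_k)$ therefore decreases at step $k$ by at least
$$(1-\theta)V_{k+1}^2\phi'(V_k)+(2-\kappa)V_{k+1}\phi(V_{k+1}).$$
This is at least $1-O(\theta+\kappa)$ unless $V_k>(1+\kappa)V_{k+1}$, which happens $O(\kappa^{-1}\ln M)$ times. The potential starts at or below $M^{1+q}/4$, so
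$$T\le(1+O(\theta+\kappa))M^{1+q}/4+O(\kappa^{-1}\ln M).$$
Take $\kappa=\max\{\theta\sqrt{\ln M},M^{-1/2}\}$. Lemma 2 supplies the matching lower bound. ∎

### Proof of Corollaries 1 and 2

For the upper bound in Corollary 1, use Theorem 3 with $b=\lceil\frac12\log_2\ln M\rceil+3$.

For the lower bound, we need two consequences of (3). First, $D$ spans $\mathbb R^n$, so $B\ge\log_2n$. Second, for a standard Gaussian $U$,
$$\sqrt{\alpha n/2}\le\mathbb E\max_{d\in D}\langle U,d\rangle\le\sqrt{2B\ln2},$$
so $b/\alpha\ge1/3$.

Let $C$ be the constant of Theorem 1, and put $G=\ln\ln M$. If $b/\alpha\ge G/(2C)$, Lemma 2 gives $BN=\Omega(nMG)$. Otherwise, for large $M$, we have $e^{C\Lambda}\le\sqrt{\ln M}$ and $\alpha n\ge B/\Lambda\ge(\log_2M)/G$. Theorem 1 then applies and gives $BN\ge nMG/3$.

Corollary 2(a) follows from Theorem 3. For (b), use Lemma 2 if $\alpha<1-1/C_\zeta$. Otherwise $4^{(1+\zeta)b}\le(\ln M)^{1-\zeta}$, and Theorem 2 with $G=1$ gives $N\ge M$. ∎

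### Proof of Theorem 4

Let $m=\lfloor n^{1/23}\rfloor$ and $L=m^{19}$. The construction alternately concentrates the displacement on one coordinate and spreads it over a large block. Each cycle doubles its scale and lowers the loss by only $O(1)$.

*A path of gradients.* We define a vector $e(\tau)$ for $\tau\in[0,m]$, and supply the gradients $-\mu e(\tau)$ with $\mu=2^{-\tau}$. Its *core* coordinates are as follows.

| Blocks | Size of each | Initial entries |
|---|---|---|
| $E$ | $m^5$ | $4$ |
| $A_1,\dots,A_m$ | $1$ | $4$ |
| $H$ | $m^8$ | $3$ |
| $S_0$ | $m^{10}$ | $-1$ |
| $S_1,\dots,S_m$ | $m^{10}$ | $m^{-3}$ |

All remaining entries share a positive value, chosen to give $e$ a prescribed norm. We use three norms, each computed from the current core:

- $\Theta_1$ is the sum of the entries equal to $4$.
- $\Theta_2=\sum_i\min\{|e_i|,\,2\max(|e_i|-1,0)\}$.
- $\Theta_3=\sum_i|e_i|$.

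Cycle $j=1,\dots,m$ occupies $[j-1,j]$. It consists of eight linear moves of equal duration and two holds, during which $\tau$ is fixed.

1. Hold with norm $\Theta_1$ until the selected coordinates have moved by at least $2^j/m^5$. Then raise the norm to $\Theta_2$.
2. Keeping the norm equal to $\Theta_2$, simultaneously lower the entries of $H$ by $1/m$ and that of $A_j$ by $m^7$. Then raise the entries of $S_{j-1}$ to $0$.
3. Raise the norm to $\Theta_3$. Hold until the selected coordinates have moved by at least $2^j/m^8$. Then lower the norm to $\Theta_2$.
4. Keeping the norm equal to $\Theta_2$, lower the entries of $S_j$ to $-1$, and then raise that of $A_j$ to $0$. Finally, lower the norm to $\Theta_1$.

The prescribed norm always lies in $[4m^5,5m^8]$. The core has norm at most $2m^5$, except while $A_j$ is negative. At those times its norm is at most $2m^7$, and the prescribed norm is at least $2m^8$.

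Thus the core never has more than half the prescribed norm. The remaining entries are well defined and smaller than $m^{-3}$, and $e$ is $O(m^8)$-Lipschitz in $\tau$. For large $m$, the gradient is therefore $m^9$-Lipschitz as a function of $\mu$.

*The selected coordinates.* With norm $\Theta_1$, the quantizer selects the entries equal to $4$. With norm $\Theta_2$, it selects all entries of magnitude at least $2$ and none of magnitude at most $1$. With norm $\Theta_3$, it selects all nonzero core entries.

The norm exceeds $\Theta_2$ only when no $S$-block is negative. It is below $\Theta_2$ only when no $A_j$ is negative. Hence every selected set consists of positive core coordinates and possibly one negative $A_j$, in which case it contains all of $H$.

The positive part of each core entry is nonincreasing in $\tau$. So is $\sum_{i\in H}e_i-e_{A_j}$, for every $j$. Put $\ell_k=\langle e(\tau_k),x_{k+1}-x_k\rangle$. These two monotonicity properties imply that the supplied gradients satisfy
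$$\langle g_s,x_{k+1}-x_k\rangle\le-\mu_s\ell_k\ \ (s\le k),\qquad\langle g_s,x_{k+1}-x_k\rangle\ge-\mu_s\ell_k\ \ (s>k).\tag{10}$$

*Interpolation.* Let $x_0$ equal $m^{-8}$ on $S_0$ and zero elsewhere. Between holds, set $\mu_{k+1}=\mu_k-m\ell_k$, truncated on reaching the next hold or the end of the path. The process ends at a finite index $T$.

A selected coordinate moves by at most $\|g_k\|/L$ per step, so $\ell_k=O(m^{-3})$. The sum of $\ell_k$ over the steps between holds and the last steps of holds is therefore $O(1/m)$. Its sum over all of cycle $j$ is $O(2^j)$.

Let $\bar\mu_k=(\mu_k+\mu_{k+1})/2$. Define $f_T=1$ and $f_k=f_{k+1}+\bar\mu_k\ell_k$, so that $1\le f_k=O(m)$. For any $s,t$, sum (10) over the steps between them and use $\ell_k\ge(\mu_k-\mu_{k+1})/m$. This gives
$$f_t-f_s-\langle g_s,x_t-x_s\rangle\ge\sum_k|\mu_s-\bar\mu_k|\ell_k\ge\frac{(\mu_s-\mu_t)^2}{2m}\ge\frac{\|g_s-g_t\|^2}{2L}.$$

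*The minimizer.* It remains to check (2) against the triple $(0,0,0)$. Since $\|g_k\|^2/(2L)\le1\le f_k$, it suffices to show that $\langle g_k,x_k\rangle\ge f_k+1$.

Consider an iterate in cycle $j$. Coordinates outside the core never move. A core coordinate with $e_i>0$ started at zero, and its entry of $e$ was at least as large at all earlier times. Hence
$$\sum_{i:\,e_i>0}e_i[x_k]_i\le\sum_{l<k}\ell_l=O(2^j).$$
The $S$-coordinates only increase. The coordinate $A_j$ advances by at least $2^j/m^5$ in the first hold, and retreats by only $O(2^j/m^8)$ afterwards. So every coordinate with $e_i<0$ has $[x_k]_i\ge0$.

At all times in the cycle, at least one of the following holds: $e=-1$ on $S_{j-1}$, or $e=4-m^7$ on $A_j$, or $e=-1$ on $S_j$. In each case that block contributes at least $m^22^{j-2}$ to $-\langle e,x_k\rangle$. Thus $\langle g_k,x_k\rangle\ge m^2/4-O(1)\ge f_k+1$ for large $m$.

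By (2), the sequence is a run of (1) on a loss satisfying Assumption 1, with $x^\star=0$ and $f^\star=0$. Throughout the run, $f(x_k)\ge1>L\|x_0\|^2/n$. In the first hold of cycle $m$, each selected coordinate travels at least $2^m/m^5$ in steps of at most $2^{-m}$. Therefore $T\ge2^m$. ∎

## REFERENCES

[1] S. Khirirat, M. Johansson, and D. Alistarh. "Gradient compression for communication-limited convex optimization." *IEEE Conference on Decision and Control*, 2018.

[2] D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic. "QSGD: Communication-efficient SGD via gradient quantization and encoding." *Advances in Neural Information Processing Systems*, 2017.

[3] S. U. Stich and S. P. Karimireddy. "The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates." arXiv:1909.05350.

[4] S. Magnússon, C. Enyioha, N. Li, C. Fischione, and V. Tarokh. "Convergence of limited communication gradient methods." *IEEE Transactions on Automatic Control*, 2018.

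[5] C.-Y. Lin, V. Kostina, and B. Hassibi. "Differentially quantized gradient methods." *IEEE Transactions on Information Theory*, 2022.

[6] M. Safaryan, E. Shulgin, and P. Richtárik. "Uncertainty principle for communication compression in distributed and federated learning and the search for an optimal compressor." *Information and Inference*, 2022.

[7] A. Beznosikov, S. Horváth, P. Richtárik, and M. Safaryan. "On biased compression for distributed learning." arXiv:2002.12410.

[8] S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi. "Error feedback fixes SignSGD and other gradient compression schemes." *International Conference on Machine Learning*, 2019.

[9] P. Vernimmen and F. Glineur. "Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions." arXiv:2506.17145.

[10] A. Vasin et al. "On solving minimization and min-max problems by first-order methods with relative error in gradients." arXiv:2503.06628.

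[11] J. M. Klusowski and J. W. Siegel. "Sharp convergence rates for matching pursuit." arXiv:2307.07679.

[12] R. A. DeVore and V. N. Temlyakov. "Some remarks on greedy algorithms." *Advances in Computational Mathematics*, 1996.

[13] I. Mukherjee, C. Rudin, and R. E. Schapire. "The rate of convergence of AdaBoost." arXiv:1106.6024.

[14] M. Hochman and P. Shmerkin. "Local entropy averages and projections of fractal measures." *Annals of Mathematics*, 2012.

[15] Y. Drori and M. Teboulle. "Performance of first-order methods for smooth convex minimization: A novel approach." *Mathematical Programming*, 2014.

[16] A. B. Taylor, J. M. Hendrickx, and F. Glineur. "Smooth strongly convex interpolation and exact worst-case performance of first-order methods." *Mathematical Programming*, 2017.

[17] M. Talagrand. "Transportation cost for Gaussian and other product measures." *Geometric and Functional Analysis*, 1996.

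[18] Y. Bai, X. Wu, and A. Özgür. "Information constrained optimal transport: From Talagrand, to Marton, to Cover." *IEEE Transactions on Information Theory*, 2023.
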